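\documentclass[parskip=half]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\oc}{\omega_{\mathrm{C2C}}}

\title{The Optimal Merge Cost in Bernoulli Factory MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernoulli factory MCMC scales to large data sets by merging the acceptance coins of $m$ data batches into one coin whose log-odds $\Delta$ are the sum of the batch log-odds $\delta_j$. Stumpf-F\'etizon and Gon\c{c}alves proved that their cascading 2-coin algorithm does this with $O_{\Prob}(m^2)$ batch flips in regular, correctly specified, one-parameter IID models at stationarity. We determine the optimal cost, including its leading constant, without any statistical assumption. If $\Delta$ is bounded and no single batch dominates, the least expected number of flips among all exact algorithms is asymptotic to
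\[
\frac{\tanh(\Delta/2)}{\Delta/2}\Bigl(\sum_{j=1}^m\cosh\frac{\delta_j}{2}\Bigr)^2 .
\]
One algorithm attains this value on all such inputs, without knowing the $\delta_j$. In regular models its cost is at most $(1+o_{\Prob}(1))m^2$. The cascade misses the optimum there by an explicit constant factor, and outside that regime it can miss it by a factor exponential in $m$ or in the parameter dimension.
\par\medskip\noindent
\textbf{MSC2020 subject classifications:} Primary 62-08; Secondary 62L10, 65C05
\end{abstract}

\section{Introduction to the Merge Problem}
\label{sec:intro}

Barker's algorithm \cite{barker} accepts a move from $\theta$ to $\vartheta$ with probability $\sigma(\Delta)$, where $\sigma(x)=1/(1+e^{-x})$ and $e^\Delta$ is the Hastings ratio. If the likelihood is intractable, $\Delta$ cannot be computed. The decision can often still be simulated exactly from coins of unknown bias, by a \emph{Bernoulli factory} \cite{keane}. The standard choice is the 2-coin algorithm \cite{glr,vats}, whose cost typically grows exponentially with the data size $n$.

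Stumpf-F\'etizon and Gon\c{c}alves \cite{sg} avoid this growth by running the 2-coin algorithm on $m=2^\ell$ small batches and merging the outputs along a binary tree. Their main theorem states that the expected number $\omega$ of batch outputs satisfies $4^{-\ell}\omega=O_{\Prob}(1)$. It assumes a scalar parameter, correctly specified IID data, exponential moments for two derivatives of the log-likelihood, a Bernstein--von Mises limit, and a stationary chain with steps of order $n^{-1/2}$. It leaves open the cost of a given update, the leading constant, and whether another merge could be cheaper. Theorem~\ref{thm:main} addresses all three points. It gives upper and lower bounds that hold at every input and agree to leading order. The lower bound covers every exact algorithm, and the upper bound comes from a new one.

Other factories with several inputs are available for rational functions \cite{morina}, exponential weights \cite{dughmi} and rounding to polytopes \cite{pln}. The last two have polynomial cost, but their bounds are not shown to be sharp. Our constructions use several earlier ideas. Huber \cite{hubergamma} embedded coin flips in a Poisson process to obtain estimates whose error law is known. The penalty method \cite{ceperley,nicholls} uses a known error law to preserve detailed balance. Our stopping rule is Wald's sequential test \cite{wald}; approximate accept-reject tests from noisy log-likelihoods appear in \cite{korattikara,seita}. Our correction step adapts the reference samples of multiple-try Metropolis \cite{liu}, and a pilot stage with a rarely used correction also appears in \cite{pln}. Information bounds for single-coin factories are given in \cite{huberlinear,mendo}.

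The rest of this section fixes the setting. Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:complexity} states their costs and compares them with the cascade. Proofs are in the appendices.

\subsection{Merge Algorithms}

We fix the data and the move $\theta\to\vartheta$, and use the factorisation of \cite{sg}.

\begin{assumption}[Factor decomposition]
\label{ass:dec}
We have $e^\Delta=\prod_{i=1}^n f_i$ with $f_i=d_i^+q_i^+/(d_i^-q_i^-)$. The $d_i^\pm>0$ are known, and independent \emph{elementary coins} of probability $q_i^\pm\in(0,1]$ can be flipped.
\end{assumption}

Split the factors into $m$ batches, or \emph{leaves}, and let $h_j=e^{\delta_j}$ be the product of the factors in leaf $j$. The 2-coin algorithm on that leaf provides independent flips of a coin of probability $r_j=\sigma(\delta_j)$, and $\Delta=\sum_j\delta_j$.

\begin{definition}[Merge cost]
A \emph{merge algorithm} flips the leaves adaptively and may use auxiliary randomness. For every $r\in(0,1)^m$, it must stop almost surely and return 1 with probability $\sigma(\Delta)$, and 0 otherwise. Its \emph{merge cost} $\omega$ is the expected number of leaf flips.
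\end{definition}

Our bounds involve the quantities
\begin{equation}
c_j=\cosh\frac{\delta_j}{2}=\frac{1}{2\sqrt{r_j(1-r_j)}},\quad
C=\sum_{j=1}^m c_j,\quad
\nu=\frac{\sum_j c_j^2}{C^2},\quad
\phi(\Delta)=\frac{\tanh(\Delta/2)}{\Delta/2},
\end{equation}
with $\phi(0)=1$. Note that $\phi\le1$, and that $C\ge m$ with equality for fair leaves. Since $\nu\le\max_jc_j/C\le\sqrt\nu$, the number $\nu$ is small exactly when no leaf dominates the sum $C$.

\subsection{The Cascading 2-coin Algorithm}

The \emph{Cascading 2-coin algorithm} (C2C) of \cite{sg} places the leaves in a binary tree of depth $\ell$. Each node flips its two children until they agree, and passes on the common value. When discussing the C2C, we assume that $m=2^\ell$ divides $n$ and that a uniform permutation $\varsigma$ assigns the factors to leaves of equal size. Put
\[
b_i=\log f_i-\Delta/n,\qquad V=\sum_{i=1}^n b_i^2,\qquad S_k=\sum_{i=1}^k b_{\varsigma(i)} .
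\]
In this notation, \cite[Proposition 5]{sg} reads
\begin{equation}
\label{eq:c2c}
\E_\varsigma\oc=m\Bigl(1+\frac{2}{1+e^\Delta}\sum_{k=1}^{m-1}e^{k\Delta/m}\,\E_\varsigma e^{S_{kn/m}}\Bigr).
\end{equation}
The cascade therefore pays exponentially for fluctuations of the partial sums, and the statistical assumptions in \cite{sg} serve to control them. The algorithms below never form a coin for a partial product.

\section{Poisson 2-coin Algorithms}
\label{sec:alg}

Place the flips of each leaf at the points of its own unit-rate Poisson process. Let $T_j^+(i)$ be the time of the $i$th head of leaf $j$, and $T_j^-(i)$ that of its $i$th tail. These $2m$ \emph{streams} are independent Poisson processes with rates $a_j^+=r_j$ and $a_j^-=1-r_j$. A leaf is flipped only when a further point of one of its streams is needed.

An \emph{allocation} is a family of positive integers $A_j^\pm$. For \emph{looks} $k=1,2,\dots$, define
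\begin{equation}
Y_k^+=\sum_{j=1}^m\log\frac{A_j^+\,T_j^-(kA_j^-)}{A_j^-\,T_j^+(kA_j^++1)},\qquad
Y_k^-=\sum_{j=1}^m\log\frac{A_j^+\,T_j^-(kA_j^-+1)}{A_j^-\,T_j^+(kA_j^+)} .
\end{equation}
Both estimate $\Delta$. The first uses one extra head from each leaf, and the second one extra tail. Write $Y_k=(Y_k^++Y_k^-)/2$ and $v=\sum_j(1/A_j^++1/A_j^-)$.

\begin{proposition}[Poisson estimates]
\label{prop:stat}
For any independent Poisson streams with $\sum_j\log(a_j^+/a_j^-)=\Delta$, the following hold.
\begin{enumerate}
\item[(a)] The joint law of the errors $Y_k^\pm-\Delta$ depends only on the allocation. Moreover, $Y_k^+<Y_k^-$ and $\E[Y_k^--Y_k^+]=v/k$.
\item[(b)] For measurable $g\ge0$, we have $\E g(Y_k^-)=e^{-\Delta}\E[e^{Y_k^+}g(Y_k^+)]$.
\item[(c)] For $k<k'$ and either sign $s$, the vector $(Y_i-Y_{k'}^s)_{i\le k}$ is independent of $Y_{k'}^s$.
\end{enumerate}
\end{proposition}

\subsection{The Gamma 2-coin Algorithm}

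One loop of the \emph{Gamma 2-coin algorithm} (G2C) computes $Y_1^\pm$ from fresh streams and draws $U\sim\operatorname{Unif}[0,1]$. It returns 1 if $U<\sigma(Y_1^+)$, returns 0 if $U>\sigma(Y_1^-)$, and is otherwise undecided. Comparing a uniform variable with random lower and upper bounds is a familiar device \cite{lkpr}. Here an undecided loop is simply discarded.

\begin{proposition}[Gamma 2-coin algorithm]
\label{prop:g2c}
One loop returns 1 and 0 with probabilities in the ratio $e^\Delta:1$, and is undecided with probability at most $v/4$. If $v\le2$, repeating it gives a $\sigma(\Delta)$-coin after at most two loops on average.
\end{proposition}

\subsection{The Sequential 2-coin Algorithm}

Two changes are needed to reach the optimal constant. The first concerns the allocation. A \emph{pilot of size $p\ge2$} computes, from separate streams,
\begin{equation}
\label{eq:pilot}
\hat h_j=\frac{T_j^-(p)}{T_j^+(p)},\qquad
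\hat c_j=\frac{\hat h_j^{1/2}+\hat h_j^{-1/2}}{2},\qquad
\hat C=\sum_j\hat c_j,\qquad
w_j^\pm=2\hat C\,\hat h_j^{\pm1/2}.
\end{equation}
The weights satisfy $\sum_j(1/w_j^++1/w_j^-)=1$. We write $\lceil\eta w\rceil$ for the allocation $A_j^\pm=\lceil\eta w_j^\pm\rceil$, which has $v\le1/\eta$. It flips leaf $j$ roughly in proportion to $c_j$.

The second change is sequential stopping. Under the allocation $\lceil\eta w\rceil$, the sequence $k\eta Y_k$ approximates a Brownian motion with drift $\Delta$ at times $k\eta$, and a unit of time costs about $4C^2$ flips. That motion leaves $(-\frac12,\frac12)$ through the top with probability $\sigma(\Delta)$, after mean time $\phi(\Delta)/4$. This suggests a cost of $\phi(\Delta)C^2$. Since the approximation is biased, we discard a small proportion of the decisions, in such a way that the remaining ones have exactly the right odds.

The tuning parameters are $\varepsilon\in\{\frac12,\frac13,\dots\}$ and integers $p\ge2$ and $R,M\ge1$. Set $\eta=\varepsilon/R$ and $L=R/\varepsilon^2$. A sequence $(y_i)$ \emph{exits at $k$ with sign $s$} if $|i\eta y_i|<\frac12$ for $i<k$ and $s\,k\eta y_k\ge\frac12$. For the allocation $\lceil\eta w\rceil$, let
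\begin{equation}
\label{eq:u}
u_k^s(y)=\Prob\bigl[(y+Y_i-Y_{k+R}^s)_{i\le k}\text{ exits at $k$ with sign $s$}\bigr].
\end{equation}
By Proposition~\ref{prop:stat}(a), this function does not involve the unknown rates. A $u_k^s(y)$-coin can be simulated from $O(mk)$ gamma variables, without flipping any leaf. Algorithm~\ref{alg:s2c} obtains its binomial variables in this way.

\begin{algorithm}[ht]
\begin{enumerate}
\item Run a pilot of size $p$ to obtain $w$.
\item Run one G2C loop with allocation $\lceil\varepsilon w\rceil$. If it decides, return its output.
\item With fresh streams and allocation $\lceil\eta w\rceil$, compute $Y_1,Y_2,\dots$ until the sequence exits, say at $J$ with sign $s$. If it has not exited by look $L$, set $J=\infty$ and go to step 5.
\item Take $R$ more looks and set $y=Y^s_{J+R}$. Draw independently
\[
N\sim1+\Bin(M-1,u_J^s(y)),\qquad N'\sim\Bin(M,u_J^{-s}(y)).
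\]
With probability $\min\{1,e^{sy}N'/N\}$, return 1 if $s=+$ and 0 if $s=-$.
\item Run G2C loops with allocation $\lceil w/2\rceil$ until one decides, and return its output.
\end{enumerate}
\caption{The Sequential 2-coin algorithm (S2C). Step 2 deals cheaply with large $|\Delta|$.}
\label{alg:s2c}
\end{algorithm}

\begin{proposition}[Sequential 2-coin algorithm]
\label{prop:s2c}
The S2C is a merge algorithm for every $m$ and every choice of tuning parameters.
\end{proposition}

Thus the Brownian approximation affects only the cost.

\subsection{The Geometric Mean Race}

For nearly fair leaves there is a simpler algorithm, which needs no tuning. For each sign, draw independent $U_j^\pm\sim\operatorname{Beta}(j/m,1-j/m)$ for $j<m$, and put $U_m^\pm=1$. For $1\le j\le m$, $k\ge0$ and $i\ge1$, define
\begin{equation}
Z^\pm_{j+km}=T_j^\pm(k+1)-(1-U_j^\pm)T_j^\pm(1),\qquad
P_i^\pm=m\,(Z_i^\pm Z^\pm_{i+1}\cdots Z^\pm_{i+m-1})^{1/m}.
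\end{equation}
The \emph{race} reads the points of $P^+$ and $P^-$ in increasing order until one sequence leads by $m$ points. It returns 1 if the leader is $P^+$, and 0 otherwise.

\begin{proposition}[Geometric mean race]
\label{prop:race}
The sequences $P^\pm$ are independent Poisson processes with rates $(\prod_ja_j^\pm)^{1/m}$, and the race is a merge algorithm.
\end{proposition}

The first claim rests on the probabilistic form of Gauss's multiplication formula \cite{gordon}. Closely related products of gamma variables and processes occur in the theory of urns \cite{banderier,senizergues}. Raising the odds of one coin to a power by gambler's ruin is classical; see also \cite{yan}.

\section{Complexity Analysis}
\label{sec:complexity}

We first bound the merge cost at a fixed input. We then compare it with the cost of the cascade, account for the work inside the leaves, and draw the consequences for large samples.

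\subsection{Merge Cost Analysis}

\begin{theorem}[Optimal merge cost]
\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Every merge algorithm satisfies, for every $m$ and every $r\in(0,1)^m$,
\begin{equation}
\omega\ge\phi(\Delta)\,e^{-2|\Delta|\sqrt\nu}\,C^2\ge\bigl(\phi(\Delta)-4\sqrt\nu\bigr)C^2 .
\end{equation}
\item[(b)] There is a bounded function $\zeta$ on $(0,1]$, with $\zeta(\nu)\to0$ as $\nu\to0$, and a rule for tuning the S2C from one additional pilot, such that for every $m$ and every $r\in(0,1)^m$,
\begin{equation}
\omega\le\bigl(\phi(\Delta)+\zeta(\nu)\bigr)C^2 .
\end{equation}
The cost includes both pilots.
\end{enumerate}
In particular, along any sequence of inputs with $\nu\to0$ and $\Delta$ bounded, both the optimal merge cost and the cost of the S2C are $(1+o(1))\phi(\Delta)C^2$.
\end{theorem}

For instance, if all $r_j$ lie in a fixed compact subinterval of $(0,1)$, then $C=\Theta(m)$ and $\nu=\Theta(1/m)$. The bound $\omega=O(4^\ell)$ then holds uniformly, whatever the model, the data and the proposal.

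We do not give a rate for $\zeta$. For nearly fair leaves, the race supplies an explicit one. Define the \emph{imbalance}
\[
\mu=\frac1m\sum_{j=1}^m\frac{1+e^{|\delta_j|}}{2}.
\]
Since $1\le c_j\le c_j^2\le(1+e^{|\delta_j|})/2$, we have
\begin{equation}
\label{eq:mu}
m\le C\le\mu m,\qquad \nu\le\mu/m .
\end{equation}

\begin{proposition}[Cost of the race]
\label{prop:racecost}
For every $m$ and $r$, the race has $\omega\le\mu\bigl(\phi(\Delta)m^2+\sqrt2\,m^{3/2}+11m\bigr)$.
\end{proposition}

\subsection{Cascade Cost Analysis}

The cost of the C2C can also be described without a statistical model.

\begin{proposition}[Cost of the cascade]
\label{prop:c2c}
\leavevmode
\begin{enumerate}
\item[(a)] We always have $\E_\varsigma\oc\le e^{V/4}\,4^\ell$.
\item[(b)] If $\ell\to\infty$, $\max_i|b_i|\to0$, and $(\Delta,V)$ has a finite limit $(\Delta_0,V_0)$, then
\begin{equation}
4^{-\ell}\E_\varsigma\oc\to\frac{2}{1+e^{\Delta_0}}\int_0^1e^{t\Delta_0+t(1-t)V_0/2}\,\mathrm dt .
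\end{equation}
This limit is strictly larger than $\phi(\Delta_0)$ if $V_0>0$.
\item[(c)] For given leaves, the average of $\oc$ over their order in the tree is at least $m\prod_jc_j/\cosh(\Delta/2)$.
\end{enumerate}
\end{proposition}

The case $V_0>0$ is the usual one: a unit-variance Gaussian location model with step $u/\sqrt n$ has $V_0=u^2$. By (c), the cascade pays for the product of the $c_j$, whereas the optimum depends on their sum. If half of the $\delta_j$ equal $\delta\ne0$ and half equal $-\delta$, the cascade costs at least $m\cosh^m(\delta/2)$ on average. The S2C costs $(1+o(1))m^2\cosh^2(\delta/2)$.

\subsection{Total Cost Analysis}

The G2C can also be driven directly by products of elementary coins. Its cost is then independent of the known factors $d_i^\pm$.

\begin{proposition}[Cost in elementary coins]
\label{prop:total}
Under Assumption~\ref{ass:dec}, suppose that $n^{-1}\sum_i1/q_i^\pm\le1+\lambda$ for both signs and a known $\lambda\ge1/n$. Then a $\sigma(\Delta)$-coin can be simulated with at most $44\lambda n^2$ elementary flips on average. Conversely, an algorithm that is exact for all values of the $q_i^\pm$ needs at least $\lambda n^2$ flips on average when all $q_i^\pm=1/(1+\lambda)$ and $\Delta=0$.
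\end{proposition}

The choices $\lambda\asymp1$ and $\lambda\asymp n^{-1/2}$ correspond to the likelihood coins and ratio coins of \cite{sg}. The degrees $2$ and $3/2$ found there thus require only a bound on the average slack of the coins, and they are optimal. The linear cost obtained in \cite{sg} by batching is consistent with this, because batching avoids flipping the elementary coins individually.

\subsection{Synthesis}

Now let the data and the pair $(\theta,\vartheta)$ be random, with an arbitrary joint law for each $n$. Assign the factors to $m=2^\ell$ equal leaves uniformly at random, where $\ell\to\infty$.

\begin{corollary}[Merge cost scaling]
\label{cor:scale}
If $V=O_{\Prob}(1)$, then $4^{-\ell}\oc=O_{\Prob}(1)$. If also $\Delta=o_{\Prob}(2^\ell)$, then both the tuned S2C and the race satisfy
\begin{equation}
4^{-\ell}\omega=\phi(\Delta)+o_{\Prob}(1)\le1+o_{\Prob}(1),
\end{equation}
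and every merge algorithm satisfies $4^{-\ell}\omega\ge\phi(\Delta)-o_{\Prob}(1)$.
\end{corollary}

The condition on $V$ holds if $|\log f_i|\le L_i\|\vartheta-\theta\|$ with $\sum_iL_i^2=O_{\Prob}(n)$ and $\|\vartheta-\theta\|=O_{\Prob}(n^{-1/2})$. This allows vector parameters, dependent data, misspecification and chains away from stationarity.

\begin{remark}[Latent variables]
In \cite[Theorem 1]{sg} the factors involve latent variables, while smoothness is imposed on the marginal likelihood $\pi(y_i|\theta)$. That statement also follows from our bounds. Share the prior ratio equally among the factors, and let $\tilde f_i,\tilde\Delta,\tilde V$ be formed from the marginal likelihood. Given $(y,\theta,\vartheta)$, the $f_i$ are independent with means at most $\tilde f_i$. By \eqref{eq:c2c} and Lemma~\ref{lem:mgf}, the conditional mean of $\oc$ is at most $2m^2e^{\tilde V/4}\max\{1,e^{\tilde\Delta}\}$. Stationarity and symmetry of the proposal give $\E e^{\tilde\Delta}\le1$. Finally, $\tilde V=O_{\Prob}(1)$ as soon as the posterior is consistent and $\log\pi(y_1|\cdot)$ has a square-integrable Lipschitz constant near the true parameter. The assumptions of \cite{sg} imply both.
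\end{remark}

The gap between the algorithms can be large even in a correctly specified model.

\begin{example}[Growing dimension]
Let $x_1,\dots,x_n$ be IID $\operatorname{N}(\theta_0,I_d)$, with a flat prior on the mean. Draw $\theta$ and $\vartheta$ independently from the posterior, and share the proposal ratio equally among the factors. Then $\log f_i=\langle\vartheta-\theta,x_i-\bar x\rangle$ and $\Delta=0$, where $\vartheta-\theta\sim\operatorname{N}(0,2I_d/n)$ is independent of the data. Given $\vartheta-\theta$, the sum $S_{tn}$ is centred Gaussian with variance $nt(1-t)\|\vartheta-\theta\|^2$. Hence
\[
\E e^{\pm S_{tn}}=(1-2t(1-t))^{-d/2}.
\]
Keeping the terms with $1/4\le k/m\le3/4$ in \eqref{eq:c2c} gives $\E\oc\ge\frac12(8/5)^{d/2}m^2$. On the other hand, $t=1/m$ gives $\E\cosh\delta_j\le(1-1/m)^{-d}\le4^{d/m}$, so $\E C^2\le m^2(1+4^{d/m})/2$. The S2C therefore has $\E\omega=O(m^2)$ uniformly over $d\le m$.
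\end{example}

\section{Discussion}

We have identified the leading term of the optimal merge cost. It depends on the leaves only through $\Delta$ and $\sum_j\cosh(\delta_j/2)$. Posterior concentration matters for the cascade, and it can make the leaves cheap, but it is not needed to merge them at quadratic cost.

Three limitations remain. First, the error in Theorem~\ref{thm:main}(b) is additive. When $\nu\to0$ and $|\Delta|\to\infty$ it gives only $\omega=o(C^2)$, and the cascade can be cheaper if all leaves lean strongly the same way. Second, the tuning rule for the S2C comes from a limiting argument. The G2C and the race have explicit bounds and are the natural candidates for implementation, but we have not run experiments. Third, Proposition~\ref{prop:total} determines the cost in elementary coins only up to a constant factor.

\appendix

\section{Proofs of Main Text Results}

We use two standard facts about a unit-rate Poisson process $G(1)<G(2)<\cdots$. The point $G(i)$ has law $\operatorname{Gamma}(i)$. The ratios $G(k)/G(k+1)\sim\operatorname{Beta}(k,1)$, $k<i$, are independent of each other and of $G(i)$.

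\subsection{Proof of Proposition~\ref{prop:stat}}

Replacing each $T_j^\pm$ by the unit-rate process $G_j^\pm=a_j^\pm T_j^\pm$ turns $Y_k^\pm$ into $Y_k^\pm-\Delta$. The difference $Y_k^--Y_k^+$ is the sum over all streams of $\log\{G(kA+1)/G(kA)\}$. These are independent exponential variables with means $1/(kA)$, which proves (a).

The $\operatorname{Gamma}(i+1)$ density is $x/i$ times the $\operatorname{Gamma}(i)$ density. Hence the law of the $2m$ gamma variables in $Y_k^-$ has density
\[
\prod_j\frac{x_j^-}{kA_j^-}\cdot\frac{kA_j^+}{x_j^+}
\]
with respect to the law of those in $Y_k^+$. Both statistics are the same function of their variables, namely $\Delta$ plus the logarithm of this density. This proves (b).

In each stream, $Y_1,\dots,Y_k$ use points of index at most $kA+1\le k'A$. The differences in (c) are therefore functions of the ratios of earlier points to the point used by $Y^s_{k'}$, and these ratios are independent of that point. \qed

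\subsection{Proof of Proposition~\ref{prop:g2c}}

The two outputs exclude each other because $Y_1^+<Y_1^-$. Since $e^y\sigma(-y)=\sigma(y)$, Proposition~\ref{prop:stat}(b) gives $\E\sigma(-Y_1^-)=e^{-\Delta}\E\sigma(Y_1^+)$. Since $\sigma'\le1/4$, the loop is undecided with probability $\E[\sigma(Y_1^-)-\sigma(Y_1^+)]\le v/4$. \qed

\subsection{Proof of Proposition~\ref{prop:s2c}}

Condition on the pilot. By Proposition~\ref{prop:g2c}, steps 2 and 5 return 1 and 0 in the ratio $e^\Delta:1$, and step 5 terminates because $v\le2$. The stages use fresh streams, so it suffices to prove the same ratio for steps 3--4.

By Proposition~\ref{prop:stat}(c), $u_k^\pm(y)$ is the conditional probability of an exit at $k$ with sign $\pm$, given $Y_{k+R}^\pm=y$. For independent $B^\pm\sim\Bin(M,u_k^\pm(y))$, put
\[
g_k(y)=M^{-1}\E\min\{B^+,e^yB^-\}.
\]
If $B\sim\Bin(M,u)$ and $N\sim1+\Bin(M-1,u)$, then $u\E F(N)=M^{-1}\E[BF(B);B>0]$ for any $F$. Thus, given $Y^+_{k+R}=y$, the probability of exiting at $k$ and returning 1 is $g_k(y)$. Given $Y^-_{k+R}=y$, the probability of exiting at $k$ and returning 0 is $M^{-1}\E\min\{B^-,e^{-y}B^+\}=e^{-y}g_k(y)$. Steps 3--4 therefore return 1 with probability
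\begin{equation}
\label{eq:pi}
\Pi=\sum_{k=1}^L\E g_k(Y^+_{k+R}).
\end{equation}
They return 0 with probability $\sum_k\E[e^{-Y^-_{k+R}}g_k(Y^-_{k+R})]$, which equals $e^{-\Delta}\Pi$ by Proposition~\ref{prop:stat}(b). \qed

\subsection{Proof of Proposition~\ref{prop:race}}

Fix a sign. By scaling, we may take all rates equal to 1. Then $Z_j\sim\operatorname{Gamma}(j/m)$ for $j\le m$, the increments $Z_{k+m}-Z_k$ are standard exponential, and all these variables are independent. Fix $i$. The beta-gamma algebra, applied in each residue class modulo $m$, shows that the variables
\[
Z_k/Z_{k+m}\sim\operatorname{Beta}(k/m,1)\quad(k<i),\qquad Z_k\sim\operatorname{Gamma}(k/m)\quad(i\le k<i+m)
\]
are independent. So the ratios $P_k/P_{k+1}=(Z_k/Z_{k+m})^{1/m}\sim\operatorname{Beta}(k,1)$, $k<i$, are independent of each other and of $P_i$. Gauss's formula $\prod_{k=0}^{m-1}\Gamma((x+k)/m)=(2\pi)^{(m-1)/2}m^{1/2-x}\Gamma(x)$ gives, for imaginary $z$,
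\[
\E P_i^z=m^z\prod_{k=0}^{m-1}\frac{\Gamma((i+k+z)/m)}{\Gamma((i+k)/m)}=\frac{\Gamma(i+z)}{\Gamma(i)} .
\]
Hence $P_i\sim\operatorname{Gamma}(i)$, and $(P_1,\dots,P_i)$ has the law of $(G(1),\dots,G(i))$.

The rates of $P^+$ and $P^-$ have ratio $e^{\Delta/m}$. The lead is thus a simple random walk with upward odds $e^{\Delta/m}$, which reaches $m$ before $-m$ with odds $e^\Delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Let $\kl$ denote the relative entropy between Bernoulli laws. We use the following inequality \cite[Lemma 1]{kaufmann}. Suppose that an adaptive algorithm stops almost surely under biases $r$ and $r'$, returns 1 with respective probabilities $\alpha$ and $\alpha'$, and flips coin $j$ a total of $N_j$ times. Then
\begin{equation}
\label{eq:kl}
\sum_j\E_r[N_j]\kl(r_j,r_j')\ge\kl(\alpha,\alpha').
\end{equation}
The quantity $\kl(\sigma(\delta),\sigma(\delta+x))$ is the first-order Taylor remainder of $\log(1+e^\delta)$, whose second derivative is $\sigma'$. Since $\sigma'(\delta_j)=1/(4c_j^2)$ and $|(\log\sigma')'|\le1$,
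\[
\kl(\sigma(\delta_j),\sigma(\delta_j+x))\le\frac{x^2e^{|x|}}{8c_j^2}.
\]
Shift each $\delta_j$ by $uc_j/C$, so that $\Delta$ shifts by $u$. As $c_j/C\le\sqrt\nu$, \eqref{eq:kl} gives
\[
\omega\,\frac{u^2e^{|u|\sqrt\nu}}{8C^2}\ge\kl(\sigma(\Delta),\sigma(\Delta+u)).
\]
If $\Delta\ne0$, take $u=-2\Delta$, for which the right side is $\Delta\tanh(\Delta/2)$. If $\Delta=0$, let $u\to0$, so that the right side is asymptotic to $u^2/8$. This proves the first inequality. The second follows from $e^{-x}\ge1-x$ and $|\Delta|\phi(\Delta)\le2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

We use Lemmas~\ref{lem:pilot}--\ref{lem:brown} and their notation. The main task is to choose, for each $\varepsilon$, parameters $p,R,M$ and a constant $K_\varepsilon$ such that
\begin{equation}
\label{eq:fixed}
\omega/C^2\le\phi(\Delta)+26\varepsilon+K_\varepsilon\sqrt\nu\qquad\text{for all $m$ and $r$.}
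\end{equation}

\emph{Choice of parameters.} Choose $p$ with $\beta_p\le1+\varepsilon^2$. Choose $D>0$ with $\E\sigma(\xi-D)\le\varepsilon^2$, where $\xi\sim\operatorname N(1/(2\varepsilon),1/\varepsilon)$. Take $R$ from Lemma~\ref{lem:brown}, and then choose $M$ with $2Le^D/\sqrt M\le\varepsilon$.

\emph{Cost given the pilot.} Let $F_1$ be the probability that step 2 is undecided. Let $F_2$ be the probability that steps 3--4, once reached, are undecided. Step 2 takes one look, steps 3--4 take at most $(J\wedge L)+R$ looks, and step 5 takes at most two on average. Whether a look is taken is determined by the past. By Lemma~\ref{lem:pilot}(c), the conditional expected cost of steps 2--5 is therefore at most
\begin{equation}
\label{eq:cond}
\bar\rho^{\,2}C^2\bigl\{\Psi+16(L+R+3)\sqrt\nu\bigr\},\qquad
\Psi=4\varepsilon+4F_1\bigl\{\eta\E[J\wedge L\mid w]+\varepsilon+F_2\bigr\}.
\end{equation}
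The quantity $\Psi$ depends only on $(w,\Delta)$. Since $\eta L=1/\varepsilon$ and $\varepsilon\le1/2$, we have $\Psi\le8/\varepsilon$, and also $\Psi\le4\varepsilon+8F_1/\varepsilon$.

\emph{Large weights.} We claim that there is a finite $w_\varepsilon$ such that
\begin{equation}
\label{eq:claim}
\Psi\le\phi(\Delta)+18\varepsilon\qquad\text{whenever }\min_{j,\pm}w_j^\pm\ge w_\varepsilon .
\end{equation}
Otherwise there is a sequence of counterexamples $(m,w,\Delta)$ whose smallest weight tends to infinity. After passing to a subsequence, one of two cases holds.

In the first case, $|\Delta|\ge D$ throughout. We have $F_1\le\E\sigma(-Y_1^+)$ and $F_1\le\E\sigma(Y_1^-)$. By Lemma~\ref{lem:clt} for the allocation $\lceil\varepsilon w\rceil$, both $\Delta-Y_1^+$ and $Y_1^--\Delta$ converge in law to $\xi$. Using the first bound when $\Delta\ge D$ and the second when $\Delta\le-D$, we get $\limsup F_1\le\varepsilon^2$. Thus $\limsup\Psi\le12\varepsilon$, a contradiction.

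In the second case, $\Delta\to\Delta_0\in[-D,D]$. By Lemma~\ref{lem:clt}, the statistics of steps 3--4 converge jointly in law to those of the Brownian model with drift $\Delta_0$. The exit events have boundaries of probability zero in that model. So Lemma~\ref{lem:brown} gives $\limsup4\eta\E[J\wedge L\mid w]\le\phi(\Delta_0)+\varepsilon$. For the same reason, $u_k^\pm(y)$ converges to its Brownian counterpart at $y_0$ whenever $y\to y_0$ along the sequence. The extended continuous mapping theorem and bounded convergence then show that
\begin{equation}
\label{eq:piinf}
\Pi_\infty=\sum_{k=1}^L\E\min\bigl\{u_k^+(Y^+_{k+R}),\,e^{Y^+_{k+R}}u_k^-(Y^+_{k+R})\bigr\}
\end{equation}
converges to its Brownian counterpart, which is at least $(1-\varepsilon)\sigma(\Delta_0)$.

Since $\E|B^\pm/M-u_k^\pm(y)|\le1/(2\sqrt M)$, we have
\[
g_k(y)\ge\min\{u_k^+(y),e^yu_k^-(y)\}-\frac{1+e^y}{2\sqrt M}.
\]
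Proposition~\ref{prop:stat}(b) gives $\E e^{Y^+_{k+R}}=e^\Delta$. Hence, by \eqref{eq:pi},
\[
1-F_2=(1+e^{-\Delta})\Pi\ge\frac{\Pi_\infty}{\sigma(\Delta)}-\frac{L(1+e^\Delta)(1+e^{-\Delta})}{2\sqrt M}.
\]
Our choice of $M$ yields $\limsup F_2\le2\varepsilon$. Thus $\limsup\Psi\le\phi(\Delta_0)+17\varepsilon$, again a contradiction. This proves \eqref{eq:claim}.

\emph{Averaging over the pilot.} By Lemma~\ref{lem:pilot}(b) and Markov's inequality, the condition in \eqref{eq:claim} fails with probability at most $w_\varepsilon\beta_p\sqrt\nu$. Since $\bar\rho\ge1$ and $\E\bar\rho^{\,2}\le1+\varepsilon^2$,
\[
\E[\bar\rho^{\,2}\Psi]\le\E\Psi+8\varepsilon\le\phi(\Delta)+26\varepsilon+(8/\varepsilon)w_\varepsilon\beta_p\sqrt\nu .
\]
Adding the other term in \eqref{eq:cond} and the pilot cost $4p\nu C^2$ proves \eqref{eq:fixed}.

\emph{The tuning rule.} We may assume that $K_{1/q}$ increases to infinity with the integer $q$. Run an independent pilot of size 2, at cost at most $8\nu C^2$, and compute its $\hat\nu$. Let $q$ be the largest integer $q\ge2$ with $K_{1/q}\le\hat\nu^{-1/4}$, or $q=2$ if there is none. Then run the S2C with $\varepsilon=1/q$. The output is exact given $q$, and
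\[
\omega/C^2-\phi(\Delta)\le8\nu+26\E[1/q]+\sqrt\nu\,\E K_{1/q}.
\]
By Lemma~\ref{lem:pilot}(b), $\E K_{1/q}\le K_{1/2}+\beta_2^{1/2}\nu^{-1/4}$. For each fixed $q_0$, the same lemma gives $\Prob[q<q_0]\le K_{1/q_0}^2\beta_2\sqrt\nu$. The right side above is therefore at most a bounded function of $\nu$ that vanishes as $\nu\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:racecost}}

Let $K$ be the number of steps of the walk. Wald's identity and $\coth x\le1+1/x$ for $x>0$ give
\[
\E K=\frac{m\tanh(\Delta/2)}{\tanh(\Delta/(2m))}\le\phi(\Delta)m^2+m,
\]
with $\E K=m^2$ at $\Delta=0$. The race computes $P_i^\pm$ only for $i\le(K+m)/2$, and $P_i^\pm$ needs at most $i/m+2$ points of each stream. So no stream needs more than $\Lambda=K/(2m)+5/2$ points, and $\E\Lambda\le\phi(\Delta)m/2+3$.

Fix a leaf $j$ and put $a=\min\{r_j,1-r_j\}$. Given all other randomness, its number of flips $N_j$ is a stopping time for its sequence of flips. Let $N=N_j\wedge i$ for a fixed $i$, and let $H$ count the heads among the first $N$ flips. The last of the $N_j$ flips supplied a needed point, so
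\[
\Lambda\ge\min\{H,N-H\}\ge aN-|H-r_jN| .
\]
Optional stopping gives $\E(H-r_jN)^2\le a\E N$. Thus $x=a\E N$ satisfies $x\le\E\Lambda+\sqrt x$, whence
\[
2x\le2\E\Lambda+1+\sqrt{4\E\Lambda+1}\le\phi(\Delta)m+\sqrt{2m}+11 .
\]
Let $i\to\infty$, use $1/a=1+e^{|\delta_j|}$, and sum over $j$. \qed

\subsection{Proof of Proposition~\ref{prop:c2c}}

For completeness, we recall why \eqref{eq:c2c} holds. A node whose children have odds $h'$ and $h''$ takes $(1+h')(1+h'')/(1+h'h'')$ loops on average. Along the path to leaf $j$, these numbers multiply to $(1+h_j)\prod(1+h')/(1+e^\Delta)$. The product runs over the sibling subtrees, which contain $1,2,4,\dots,m/2$ leaves. Expanding the numerator gives $1+e^\Delta$ and, for each $1\le k<m$, two products over $k$ distinct leaves. Averaging over $\varsigma$ and summing over $j$ gives \eqref{eq:c2c}.

Part (a) follows from Lemma~\ref{lem:mgf} and $e^{k\Delta/m}+e^{(m-k)\Delta/m}\le1+e^\Delta$.

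For (b), the central limit theorem for sampling without replacement \cite{hajek} states that, under our hypotheses, $S_k$ converges in law to $\operatorname N(0,t(1-t)V_0)$ when $k/n\to t\in(0,1)$. By Lemma~\ref{lem:mgf}, the variables $e^{S_k}$ are bounded in $L^2$, so $\E e^{S_k}\to e^{t(1-t)V_0/2}$. Dominated convergence in \eqref{eq:c2c} gives the limit. It is strictly increasing in $V_0$ and equals $\phi(\Delta_0)$ at $V_0=0$.

For (c), let $e_k$ be the average product of $k$ distinct leaf odds. Applied with the leaves as factors, \eqref{eq:c2c} bounds the average cost below by $m\sum_{k=0}^me_k/(1+e^\Delta)$. The claim follows from
\[
2^me^{\Delta/2}\prod_jc_j=\prod_j(1+h_j)=\sum_{k=0}^m\binom mke_k\le2^{m-1}\sum_{k=0}^me_k. \qquad\qed
\]

\subsection{Proof of Proposition~\ref{prop:total}}

Let $k=\max\{1,\lfloor1/\lambda\rfloor\}$, and split the factors uniformly at random into $m=\lceil n/k\rceil$ batches $I_j$ of prescribed sizes at most $k$. A coin of probability $Q_j^\pm=\prod_{i\in I_j}q_i^\pm$ costs at most $|I_j|$ elementary flips. Place its flips at the points of a Poisson process with the known rate $\prod_{i\in I_j}d_i^\pm$. The heads form $2m$ independent streams to which Propositions~\ref{prop:stat} and~\ref{prop:g2c} apply.

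Run the G2C with all $A_j^\pm=m$, so that $v=2$. Given the batches, its expected cost is at most $2(m+1)\sum_j|I_j|(1/Q_j^++1/Q_j^-)$. Maclaurin's inequality gives $\E[1/Q_j^\pm]\le(1+\lambda)^k$, so the total is at most $4n(m+1)(1+\lambda)^k$. If $\lambda\le1$, then $m+1\le4\lambda n$ and $(1+\lambda)^k\le e$, which gives $16e\lambda n^2\le44\lambda n^2$. If $\lambda>1$, the total is at most $16\lambda n^2$.

For the converse, multiply each $q_i^\pm$ by $e^{\pm u}$, which moves $\Delta$ to $2nu$. As $u\to0$, the relative entropy of each elementary flip is asymptotic to $u^2/(2\lambda)$, and that of the output to $n^2u^2/2$. Now apply \eqref{eq:kl}. \qed

\subsection{Proof of Corollary~\ref{cor:scale}}

The first claim follows from Proposition~\ref{prop:c2c}(a) and Markov's inequality, conditionally on the factors. Given the factors, each $\delta_j$ has the law of $\Delta/m+S$, where $S=S_{n/m}$. By Lemma~\ref{lem:mgf}, $\E_\varsigma S^2\le V/m$ and $\E_\varsigma e^{2|S|}\le2e^V$. Using $e^x\le1+xe^x$ and Cauchy--Schwarz,
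\[
\E_\varsigma e^{|\delta_j|}\le e^{|\Delta|/m}\bigl(1+\sqrt{2Ve^V/m}\bigr)=1+o_{\Prob}(1).
\]
Since $\mu\ge1$, it follows that $\mu\to1$ in probability. By \eqref{eq:mu}, $C/m\to1$ and $\nu\to0$ in probability. Theorem~\ref{thm:main} and Proposition~\ref{prop:racecost} now give the remaining claims. \qed

\section{Further Lemmas}

In a pilot of size $p$, the variables $\hat h_j/h_j$ are IID ratios of two independent $\operatorname{Gamma}(p)$ variables. Put
\[
\rho_j=\max\{\hat h_j/h_j,\,h_j/\hat h_j\}^{1/2},\qquad
\beta_p=\E\rho_j^2,\qquad
\bar\rho=\frac{\sum_jc_j\rho_j}{C},\qquad
\hat\nu=\frac{\sum_j\hat c_j^2}{\hat C^2}.
\]

\begin{lemma}[Pilot and cost of a look]
\label{lem:pilot}
\leavevmode
\begin{enumerate}
\item[(a)] The pilot costs at most $4p\nu C^2$ flips on average. Also $\E\bar\rho^{\,2}\le\beta_p<\infty$, and $\beta_p\to1$ as $p\to\infty$.
\item[(b)] We have $\min_{j,\pm}w_j^\pm\ge\hat\nu^{-1/2}$ and $\E\hat\nu^{\pm1/2}\le\beta_p\nu^{\pm1/2}$.
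\item[(c)] Let $0<t\le1$. Given the pilot and the past, one look with allocation $\lceil tw\rceil$ costs at most $\bar\rho^{\,2}C^2(4t+16\sqrt\nu)$ flips on average.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The cost bound follows from $1/a_j^++1/a_j^-=4c_j^2$, and Jensen's inequality gives $\E\bar\rho^{\,2}\le\beta_p$. The ratio $F=\hat h_j/h_j$ has the same law as $1/F$, so $\beta_p\le1+2\E|F-1|$. As $p\to\infty$, $F\to1$ in probability and $\E F=p/(p-1)\to1$. Hence $\E|F-1|\to0$.

(b) Since $\hat h_j^{\mp1/2}\le2\hat c_j$, we have $w_j^\pm\ge\hat C/\hat c_j\ge\hat\nu^{-1/2}$. Next, $\rho_j^{-1}\le\hat c_j/c_j\le\rho_j$. Jensen's inequality, with weights proportional to $c_j$ or to $c_j^2$, gives
\[
\E(\hat C/C)^{\pm2}\le\beta_p,\qquad \E\Bigl(\sum_j\hat c_j^2\Big/\sum_jc_j^2\Bigr)^{\pm1}\le\beta_p .
\]
The moment bounds follow by Cauchy--Schwarz.

(c) A look needs at most $A_j^\pm+1\le tw_j^\pm+2$ new points of each stream. Let $N_j^\pm$ be the number of fresh flips needed to obtain $A_j^\pm+1$ points. It has mean $(A_j^\pm+1)/a_j^\pm$ and variance at most $\E[N_j^\pm]/a_j^\pm$. Since $h_j^{\pm1/2}/a_j^\pm=2c_j$ and $\hat C\le\bar\rho C$,
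\[
\E N_j^\pm\le4t\bar\rho C\,c_j\rho_j+2/a_j^\pm .
\]
Therefore $\sum_j\max_\pm\E N_j^\pm\le(4t\bar\rho^{\,2}+8\nu)C^2$ and $\sum_{j,\pm}\E N_j^\pm\le16\bar\rho^{\,2}C^2$. By Cauchy--Schwarz, the $2m$ standard deviations sum to at most $(16\bar\rho^{\,2}C^2\cdot4\nu C^2)^{1/2}=8\bar\rho\sqrt\nu\,C^2$. Finally, $\E\max_\pm N_j^\pm$ is at most the larger mean plus the two standard deviations.
\end{proof}

The \emph{Brownian model} consists of $X_t=\Delta t+W_t$, for a standard Brownian motion $W$, and the statistics $Y_k^\pm=(X_{k\eta}\mp\frac12)/(k\eta)$. We define $Y_k$, $J$, $s$, $u_k^\pm$ and $\Pi_\infty$ from them as in Algorithm~\ref{alg:s2c}, \eqref{eq:u} and \eqref{eq:piinf}. Proposition~\ref{prop:stat}(b) holds in this model by comparing the two Gaussian densities. Part (c) holds because $W_t/t-W_{t'}/t'$ is uncorrelated with $W_{t'}$ for $t\le t'$.

\begin{lemma}[Gaussian limit]
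\label{lem:clt}
Fix $\eta>0$. Consider deterministic weights with $\sum_{j,\pm}1/w_j^\pm=1$ and $\min_{j,\pm}w_j^\pm\to\infty$. Under the allocation $\lceil\eta w\rceil$, any finite collection of the errors $Y_k^\pm-\Delta$ converges in law to its counterpart in the Brownian model.
\end{lemma}

\begin{proof}
We have $v\to1/\eta$ and $\sum_{j,\pm}(A_j^\pm)^{-2}\to0$. The variable $\log G(i)$ has mean $\log i-1/(2i)+O(i^{-2})$, variance $1/i+O(i^{-2})$, and fourth central moment $O(i^{-2})$. By independence of the ratios, its covariance with $\log G(i')$ equals the variance of $\log G(i')$ when $i\le i'$. Summing over the streams,
\[
\E[Y_k^+-\Delta]\to-\frac1{2k\eta},\qquad \operatorname{Cov}(Y_k^+,Y_{k'}^+)\to\frac{1}{\eta\max\{k,k'\}} .
\]
These are the moments in the Brownian model, and Lyapunov's condition holds with fourth moments. Finally, $Y_k^--Y_k^+$ has mean $v/k$ and variance $\sum_{j,\pm}(kA_j^\pm)^{-2}$, so it tends to $1/(k\eta)$ in probability.
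\end{proof}

\begin{lemma}[Brownian exit]
\label{lem:brown}
Fix $\varepsilon$ and $D$. For all sufficiently large $R$, the Brownian model satisfies
\[
4\eta\E[J\wedge L]\le\phi(\Delta)+\varepsilon,\qquad \Pi_\infty\ge(1-\varepsilon)\sigma(\Delta)\qquad\text{for all }|\Delta|\le D .
\]
\end{lemma}

\begin{proof}
For a non-negative functional $F$ of the path up to time $t$, Girsanov's formula gives
\begin{equation}
\label{eq:reflect}
\E F(-X)=\E[F(X)e^{-2\Delta X_t}].
\end{equation}
Let $O=|X_{J\eta}|-\frac12$ be the overshoot, and let $\varphi$ be the $\operatorname N(\Delta\varepsilon,\varepsilon)$ density. On the event $\{J=k,s=\pm\}$, the variable $X_{k\eta+\varepsilon}\mp\frac12$ has subdensity
\[
\gamma_k^\pm(z)=\E[\varphi(z\mp O);\,J=k,\,s=\pm].
\]
By Proposition~\ref{prop:stat}(b) and (c) for this model, and the substitution $z=(k\eta+\varepsilon)y$, the $k$th term of $\Pi_\infty$ equals $\int\min\{\gamma_k^+,e^\Delta\gamma_k^-\}\,\mathrm dz$. Applying \eqref{eq:reflect} at time $k\eta$,
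\[
e^\Delta\gamma_k^-(z)=\E[e^{-2\Delta O}\varphi(z+O);\,J=k,\,s=+].
\]
A minimum of expectations is at least the expectation of the minimum. With $\Phi$ the standard normal distribution function, we obtain
\begin{equation}
\label{eq:overlap}
\Pi_\infty\ge\E\bigl[2e^{-2DO}\,\Phi(-O/\sqrt\varepsilon);\,J\le L,\,s=+\bigr].
\end{equation}

Let $\tau$ be the exit time of $X$ from $(-\frac12,\frac12)$. It is classical that $\E\tau=\phi(\Delta)/4$, and that the event $\{X_\tau=\frac12\}$ has probability $\sigma(\Delta)$ and is independent of $\tau$. Almost surely, the path lies strictly beyond the barrier on open intervals arbitrarily soon after $\tau$. Hence, as $R\to\infty$, almost surely $\eta(J\wedge L)\to\tau\wedge\varepsilon^{-1}$, and the integrand in \eqref{eq:overlap} tends to the indicator of $\{\tau<\varepsilon^{-1},X_\tau=\frac12\}$.

Both are bounded functionals of the path on $[0,1/\varepsilon]$ that do not depend on $\Delta$. For $|\Delta|\le D$, the density of that path with respect to Wiener measure is at most $e^{D|X_{1/\varepsilon}|}$, which is integrable. The expectations therefore converge uniformly over $|\Delta|\le D$. The first limit is at most $\phi(\Delta)/4$. The second is $\sigma(\Delta)\Prob[\tau<\varepsilon^{-1}]\ge\sigma(\Delta)(1-\varepsilon/4)$, by Markov's inequality. Since $\sigma(\Delta)\ge\sigma(-D)>0$, both claims follow.
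\end{proof}

\begin{lemma}[Random partial sums]
\label{lem:mgf}
For all $k\le n$ and real $z$, we have $\E_\varsigma S_k^2\le kV/n$ and $\E_\varsigma e^{zS_k}\le e^{z^2V/4}$.
\end{lemma}

\begin{proof}
The first bound follows from the variance formula $\E_\varsigma S_k^2=k(n-k)V/(n(n-1))$. Let $I_i$ indicate that $b_i$ is among the $k$ sampled terms. Since $\sum_ib_i=0$, we have $S_k=\sum_ib_i(I_i-k/n)$. Split this sum as $S'+S''$ according to the sign of $b_i$. The $I_i$ are negatively associated \cite{joagdev}, so $\E\prod_ig_i(I_i)\le\prod_i\E g_i(I_i)$ for non-negative $g_i$ that are monotone in a common direction. With Hoeffding's lemma, this gives $\E e^{2zS'}\le\exp(z^2\sum_{b_i>0}b_i^2/2)$, and likewise for $S''$. Cauchy--Schwarz completes the proof.
\end{proof}

\end{document}
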